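# Cutting planes on Hadamard manifolds need quadratically many queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many separation queries a deterministic method needs to locate a ball of radius $\rho$ hidden in a ball of radius $r$ of a $d$-dimensional Hadamard manifold with curvature bounded below. The centerpoint method uses $O(d^2(r+\ln(r/\rho)))$ queries, whereas the known lower bounds are linear in $d$. We show that the quadratic bound is optimal up to an absolute constant, as soon as $r+\ln(r/\rho)$ exceeds a multiple of $\ln d$. The lower bound holds on manifolds whose curvature is almost equal to $-1$. We also identify the amount of variation of the curvature at which the complexity passes from linear to quadratic in the dimension.

## 1 Introduction

Finding a point of a convex set with a separation oracle is a basic primitive of convex optimization and of learning from counterexamples. In $\mathbb R^d$, for a set that contains a ball of radius $\rho$ and lies in a known ball of radius $r$, the center of gravity method succeeds after $O(d\ln(r/\rho))$ queries. This is optimal for small $\rho$ (Grünbaum, 1960; Nemirovski and Yudin, 1983). On Hadamard manifolds, the best general guarantee is quadratic in $d$ (Rusciano, 2019), and it has remained open whether the additional factor is necessary. We prove that it is.

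The question arises in geodesically convex optimization, whose applications include robust covariance estimation, operator scaling and the computation of geometric medians. Cutting-plane methods are the main source of linear convergence for nonsmooth problems, and their extension to manifolds is the subject of the open problem of Criscitiello, Martínez-Rubio and Boumal (2023). Our result limits what any such extension can achieve, whatever its running time.

Earlier lower bounds exploit the growth of volume under negative curvature (Hamilton and Moitra, 2021; Criscitiello and Boumal, 2022). Criscitiello and Boumal (2023) isolated the localization problem as a cutting-plane game. In hyperbolic space they proved a lower bound of order $dr$ up to logarithms, to be compared with Rusciano's upper bound of order $d^2r$. Recent lower bounds for Lipschitz minimization also concern hyperbolic space (Criscitiello, 2026; Wu et al., 2026). That space cannot give a quadratic bound for the game, since its half-spaces become Euclidean half-spaces in the Klein model. This reduction was used by Criscitiello, Martínez-Rubio and Boumal (2023), who point out that Beltrami's theorem confines it to constant curvature.

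Our construction surrounds each possible target by a small conformal perturbation of the hyperbolic metric, which we call a lens. Seen through its lens, a target appears displaced towards a vertex of a small simplex, and the vertex depends on the position of the observer. An adversary can then answer about $d$ queries near any location by excluding one vertex at a time. Only then does it concede a step of the classical bisection adversary of Nemirovski and Yudin (1983). This step forces the player to move, and the apparent positions are drawn afresh. Two further ingredients are standard. The simplex is the usual extremal example for centerpoints, and the lenses are defined through the eikonal equation, as in geometrical optics (Luneburg, 1964).

Section 2 defines the game and collects the geometric facts we use. Section 3 states the results and Section 4 proves them.

## 2 Preliminaries

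### 2.1 Hadamard manifolds and cuts

A Hadamard manifold $M$ is a complete, simply connected Riemannian manifold with nonpositive sectional curvature. Two points $x,y$ are joined by a unique geodesic $[0,1]\to M$, whose initial velocity is denoted $\log_x y$. We write $B(x,r)$ for the closed geodesic ball. A *cut at $x$* is a set
$$H=\{z\in M:\ \xi(\log_x z)<0\},$$
where $\xi$ is a nonzero linear form on $T_xM$. Cuts need not be convex.

The next two facts follow from convexity of the distance to a convex set and from triangle comparison (Bridson and Haefliger, 1999, Chapters II.1 and II.2).

**Lemma 2.1.** *Let $M$ be a Hadamard manifold.*

1. *If $\mathcal C$ is closed and convex and $x\notin\mathcal C$, then some cut at $x$ contains $\mathcal C$.*
2. *Suppose that the curvature is at most $-1/4$ and that $D:=\operatorname{dist}(x,y)>\rho$. For every $z\in B(y,\rho)$, the angle at $x$ between $y$ and $z$ is acute, and its sine is at most $\sinh(\rho/2)/\sinh(D/2)$.*

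We will combine the second statement with the elementary inequality
$$\frac{\sinh a}{\sinh b}\le\min\Big\{\frac ab,\ e^{a-b}\Big\},\qquad 0<a\le b.\tag{2.1}$$

### 2.2 The cutting-plane game

Fix $o\in M$ and $0<\rho<r$. A *target* is a closed ball of radius $\rho$ contained in $B(o,r)$.

**Definition 2.2.** In each round, a player chooses $x\in M$ and an adversary answers with a cut at $x$. The adversary *survives* $T$ rounds if some target is contained in its first $T$ cuts. The value $N(M,o,r,\rho)$ is the largest $T$ such that the adversary can survive $T$ rounds against every player.

The player knows $M$ and has unlimited computing power. Up to an additive one, $N$ is therefore the deterministic query complexity of finding, with a separation oracle, a point of a closed convex set known to contain a target.

**Lemma 2.3** (Rusciano, 2019). *Let $\mu$ be a compactly supported, absolutely continuous probability measure on a $d$-dimensional Hadamard manifold. There is a point at which every cut has mass at most $d/(d+1)$.*

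Suppose that the curvature lies in $[-K,0]$, and let $\omega_d$ be the volume of the Euclidean unit ball. By volume comparison, $B(o,r)$ has volume at most $\omega_dr^de^{dr\sqrt K}$ and a target has volume at least $\omega_d\rho^d$. Apply Lemma 2.3 in each round to the uniform measure on the part of $B(o,r)$ lying in all previous cuts. This gives
$$N(M,o,r,\rho)\le d(d+1)\Big(r\sqrt K+\ln\frac r\rho\Big).\tag{2.2}$$

### 2.3 The Klein model

Let $\mathbb B$ be the open unit ball of $\mathbb R^d$, with Euclidean norm $|\cdot|$. The hyperbolic metric $g_0$ is given at $z\in\mathbb B$ by
$$|v|_0^2=\frac{|v|^2}{1-|z|^2}+\frac{\langle z,v\rangle^2}{(1-|z|^2)^2},\qquad\text{so that}\qquad |v|\le|v|_0\le\frac{|v|}{1-|z|^2}.\tag{2.3}$$
Its curvature is $-1$ and its geodesics are straight chords. Its volume density is $(1-|z|^2)^{-(d+1)/2}$, and $\operatorname{dist}_0(0,z)=\operatorname{artanh}|z|$.

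For $y\in\mathbb B$, set
$$W_y(z):=\frac{1-\langle z,y\rangle}{\sqrt{1-|z|^2}}=\sqrt{1-|y|^2}\,\cosh\operatorname{dist}_0(z,y).$$
The inverse metric is $(1-|z|^2)(I-zz^\top)$, and differentiation gives
$$\nabla_0W_y=\sqrt{1-|z|^2}\,(z-y),\qquad |\nabla_0W_y|_0^2=W_y^2-(1-|y|^2)\ge|z-y|^2.\tag{2.4}$$
The last inequality can be rewritten as
$$|z-y|\le\frac{\sinh\operatorname{dist}_0(z,y)}{\cosh\operatorname{dist}_0(0,y)}.\tag{2.5}$$

## 3 Results

From now on $d\ge5$ and $0<\rho\le r/4$, and we write
$$\Lambda:=r+\ln\frac r\rho.$$
The notation $\asymp$ means equality up to absolute constant factors.

### 3.1 The quadratic lower bound

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. Let $r\ge2$ and $\delta\in(0,1/2]$, and suppose that $\Lambda\ge C\ln(d/\delta)$. Then there are a smooth $d$-dimensional Hadamard manifold $M$, with sectional curvatures in $[-1-\delta,-1+\delta]$, and a point $o\in M$ such that*
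$$N(M,o,r,\rho)\ge c\,d^2\Lambda.$$
*The metric of $M$ is conformal to the hyperbolic metric and equal to it outside a compact set.*

The manifold depends on $(d,\delta,r,\rho)$, but it is fixed and disclosed before the game starts. Together with (2.2), the theorem determines the worst-case value of the game.

**Corollary 3.2.** *Suppose that $r\sqrt K\ge3$ and $r\sqrt K+\ln(r/\rho)\ge C'\ln d$, for a sufficiently large absolute constant $C'$. Then*
$$\sup_{M,o}N(M,o,r,\rho)\asymp d^2\Big(r\sqrt K+\ln\frac r\rho\Big),$$
*where $M$ ranges over the $d$-dimensional Hadamard manifolds with curvature in $[-K,0]$.*

Both terms of (2.2) are thus necessary. For fixed $r$ and small $\rho$, the complexity is of order $d^2\ln(1/\rho)$. For $\rho=r/4$ and large $r$, it is of order $d^2r\sqrt K$. In particular, no query rule removes a constant fraction of the remaining volume per round on all these manifolds, even in an amortized sense.

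### 3.2 The transition from linear to quadratic complexity

Theorem 3.1 allows $\delta$ to be exponentially small in $\Lambda$. The next result shows that this cannot be improved beyond the constant in the exponent. It is a stable version of the reduction to the Klein model.

**Theorem 3.3.** *There is an absolute constant $C''$ with the following property. Let $r\ge2$ and $0\le\delta\le e^{-C''\Lambda}$. Every $d$-dimensional Hadamard manifold $M$ with curvature in $[-1-\delta,-1+\delta]$ satisfies, for all $o\in M$,*
$$N(M,o,r,\rho)\le6\,d\Lambda.$$

Denote by $N_\delta$ the supremum of $N(M,o,r,\rho)$ over the $d$-dimensional Hadamard manifolds with curvature in $[-1-\delta,-1+\delta]$ and over $o$.

**Corollary 3.4.** *There is an absolute constant $C_0$ such that, for $r\ge2$ and $\Lambda\ge C_0\ln d$,*
$$N_\delta\asymp\begin{cases}d\,\Lambda&\text{if }\ 0\le\delta\le e^{-C_0\Lambda},\\[2pt] d^2\Lambda&\text{if }\ e^{-\Lambda/C_0}\le\delta\le1/2.\end{cases}$$

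**Remark 3.5.** Theorem 3.1 applies to geodesically convex programs whose feasible set is given by a separation oracle. It also applies to minimization methods that stop only when their cuts exclude every ball of radius $\rho$. It does not settle the complexity of minimization when all answers must be subgradients of one convex function. Nor does it cover randomized players facing a target chosen in advance, or particular spaces such as the cone of positive definite matrices.

## 4 Proofs

### 4.1 Proof of Theorem 3.1

We first fix the parameters and the candidate targets. Two lemmas then provide the metric, and the strategy of the adversary comes last.

**Parameters.** Let $\kappa\ge20$ be an absolute constant, chosen in the proof of Lemma 4.1. Set
$$n:=\Big\lfloor\frac{d-1}2\Big\rfloor,\qquad m:=d-1-n,\qquad m_0:=\Big\lfloor\frac m2\Big\rfloor,\qquad L:=4\Big\lfloor\frac{\Lambda}{100\kappa}\Big\rfloor,$$
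$$h:=\frac{2^{-L}}{2\sqrt n},\qquad \eta:=h^\kappa,\qquad T:=\frac{m_0nL}4.$$
The constant $C$ is chosen after $\kappa$. By taking it large, we can make $2^L$ exceed any fixed power of $d/\delta\ge10$. We may therefore assume that $h$ is smaller than any prescribed absolute constant, that $T\ge c\,d^2\Lambda$, and that
$$h\le\delta,\qquad dT\le\frac1h,\qquad \min\Big\{\frac\rho r,\ e^{-r/10}\Big\}\le e^{-\Lambda/11}\le\eta^2.\tag{4.1}$$
The last inequality holds because $\ln\eta^{-2}\le0.06\,\Lambda+2\kappa\ln(2\sqrt n)$. We will show that the adversary survives $T$ rounds.

**Candidates.** Let $t:=\tanh(r/2)\in(3/4,1)$, and consider the grid
$$\mathcal A:=\Big\{\tfrac12h,\ \tfrac32h,\ \dots,\ \big(2^L-\tfrac12\big)h\Big\}^n,$$
whose points have norm at most $1/2$. Write $\mathbb R^d=\mathbb R^n\times\mathbb R\times\mathbb R^m$, and let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. For $a\in\mathcal A$ and $1\le j\le m$, define
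$$y_{a,j}:=\Big(a,\ \sqrt{t^2-\eta^2-|a|^2},\ \eta e_j\Big),\qquad y_a:=y_{a,1}.$$
All these points have norm $t$, and $|y_a-y_{a'}|\ge h$ for $a\ne a'$. The point $y_a$ will be the center of a target, and the points $y_{a,j}$ will be its possible apparent positions.

**Directions and patterns.** Let $Q:=\{x:|x|\le(1-h^3)t\}$. For $a\in\mathcal A$, define
$$p_a(z):=\frac{\langle y_a-z,y_a\rangle}{t^2},\qquad \pi_a(z):=\frac{z-y_a}{p_a(z)}\quad\text{when }p_a(z)>0.$$
The map $\pi_a$ records the direction of $z$ as seen from $y_a$. On $Q$,
$$h^3\le p_a\le2,\qquad|\pi_a|\le2h^{-3},\qquad\pi_a\text{ is }3h^{-6}\text{-Lipschitz}.\tag{4.2}$$

A *pattern* for $a$ consists of a shift $\sigma\in[0,h^5)$ and of a label in $\{1,\dots,m\}$ for each of the cubes
$$\sigma(1,\dots,1)+h^5\big(k+[0,1)^d\big),\qquad k\in\mathbb Z^d.$$
For $x\in Q$, let $\ell_a(x)$ be the label of the cube containing $\pi_a(x)$. Let $\Delta_a(x)$ be the distance from $\pi_a(x)$ to the boundary of that cube.

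The first lemma realizes arbitrary patterns by a metric.

**Lemma 4.1.** *If $\kappa$ is a sufficiently large absolute constant, then for every family of patterns there is a smooth metric $g$ on $\mathbb B$, conformal to $g_0$, with the following properties.*

1. *We have $g=g_0$ outside a union of compact sets $S_a\subset\mathbb B$, $a\in\mathcal A$, where $S_a$ lies within Euclidean distance $12h^5$ of $y_a$.*
2. *We have $0.9|v|_0\le|v|_g\le1.1|v|_0$, and the curvature of $g$ lies in $[-1-\delta,-1+\delta]$. In particular, $(\mathbb B,g)$ is a Hadamard manifold.*
3. *If $x\in Q$ and $\Delta_a(x)\ge2h^7$, then $\log_xy_a$, computed for $g$, is a positive multiple of $y_{a,\ell_a(x)}-x$.*

*Proof.* Fix $a$ and write $y,p,\pi$ for $y_a,p_a,\pi_a$. Put $\lambda:=h^8$ and $q:=1-t^2$. Call a cube *active* if it meets $\pi(Q)$. There are finitely many active cubes.

*Step 1: the support of the lens.* Let $S=S_a$ be the compact set of all $z\in\mathbb R^d$ such that $\lambda\le p(z)\le4\lambda$ and $\pi(z)$ lies in the closure of an active cube.

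For $z\in S$ we can write $\pi(z)=\pi(x)+w$, with $x\in Q$ and $|w|\le\sqrt d\,h^5\le h^4$. Then
$$z=(1-s)y+sx+p(z)w,\qquad s:=\frac{p(z)}{p(x)}\in\Big[\frac{p(z)}2,\ 4h^5\Big].$$
Hence $|z|\le t(1-sh^3)+p(z)h^4$. Also $|z-y|=p(z)|\pi(z)|$ and $|z-y|\ge t\,p(z)$. It follows that
$$|z|\le t-h^{12}\qquad\text{and}\qquad h^9\le|z-y|\le12h^5\qquad\text{for }z\in S.\tag{4.3}$$
In particular, the sets $S_a$ are pairwise disjoint subsets of $\mathbb B$.

*Step 2: the metric.* For each active cube $k$, with label $j(k)$, choose a smooth function $\chi_k:\mathbb R^d\to[0,1]$ supported in the interior of the cube. We require $\chi_k=1$ at all points of the cube at distance at least $h^7$ from its boundary. Taking a product of univariate cutoffs, its partial derivatives of order $i\le3$ are $O(h^{-7i})$. Fix also a smooth $\psi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

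On $\{z\in\mathbb B:p(z)<5\lambda\}$, define
$$Y(z):=y+\psi\Big(\frac{p(z)}\lambda\Big)\sum_k\chi_k(\pi(z))\,(y_{a,j(k)}-y),\qquad W(z):=\frac{1-\langle z,Y(z)\rangle}{\sqrt{1-|z|^2}},$$
with $Y=y$ where $p\le\lambda$. These functions are smooth, and $W=W_y$ on $\{p<4\lambda\}\setminus S$. Near $S$, set
$$\Omega:=\frac{|\nabla_0W|_0^2}{W^2-q},\qquad g:=e^{2\varphi}g_0,\qquad e^{2\varphi}:=1+\Big(1-\psi\Big(\frac p\lambda-2\Big)\Big)(\Omega-1).$$
Step 3 shows that these expressions are well defined. By (2.4), $\Omega=1$ wherever $W$ coincides locally with one of the functions $W_{y_{a,j}}$. Thus $\varphi$ vanishes off $S$ and extends smoothly by zero. We make this modification for every $a$, which gives property 1.

*Step 3: estimates.* On $S$, (4.3) and (2.4) give
$$p\ge h^8,\qquad 1-|z|^2\ge h^{12},\qquad W_y^2-q\ge h^{18}.$$
Moreover $d\le1/h$, the functions $\chi_k$ have disjoint supports, and $|y_{a,j}-y|\le\sqrt2\,\eta$. By the chain rule, there is an absolute constant $\kappa_1$, independent of $\kappa$, such that the following bounds hold on $S$ for all partial derivatives of order $0$ to $3$:

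- those of $W_y$, and of the coefficients of $g_0$ and $g_0^{-1}$, are at most $h^{-\kappa_1}$;
- those of $W-W_y$ are at most $\eta h^{-\kappa_1}$.

For large $\kappa$ we then have $W>0$ and $W^2-q\ge h^{18}/2$ on $S$. The quotient defining $\Omega$ equals $1$ when $W$ is replaced by $W_y$. Consider also the vector field
$$V:=-\frac{\nabla_0W}{\sqrt{1-|z|^2}},$$
which equals $y-z$ when $W$ is replaced by $W_y$. Consequently there is an absolute constant $\kappa_2$, independent of $\kappa$, such that for all large $\kappa$ the quantities
$$|\varphi|,\qquad|\nabla_0\varphi|_0,\qquad\|\operatorname{Hess}_0\varphi\|_0,\qquad|V-(y-z)|$$
are at most $\eta h^{-\kappa_2}$ on $S$. We fix such a $\kappa$ with $\kappa\ge\kappa_2+20$, so that they are at most $h^{20}$.

For $g_0$-orthonormal vectors $X_1,X_2$, the $g$-curvature of the plane they span is
$$e^{-2\varphi}\Big(-1-|\nabla_0\varphi|_0^2+\sum_{i=1}^2\big[(X_i\varphi)^2-\operatorname{Hess}_0\varphi(X_i,X_i)\big]\Big)=-1+O(h^{20}).$$
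Since $h\le\delta$, and since $g$ is complete by property 1, this proves property 2.

*Step 4: the geodesic before it bends.* Let $x\in Q$ satisfy $\Delta_a(x)\ge2h^7$, and put $y':=y_{a,\ell_a(x)}$. Consider a point $z=(1-s)y'+sx$ of the chord $[x,y']$.

This chord meets no $S_{a'}$ with $a'\ne a$. Indeed $|z|\le t(1-sh^3)$, so $|z-y_{a'}|\le12h^5$ would force $s\le16h^2$. We would then have $|y_a-y_{a'}|\le2\eta+32h^2+12h^5<h$, which is false.

Since $p$ is affine,
$$z-y-p(z)\pi(x)=(1-s)\big(y'-y-p(y')\pi(x)\big).$$
As $0\le p(y')\le\eta^2/t^2$, the right-hand side has norm at most $2\eta$. If $p(z)>2\lambda$, it follows that $|\pi(z)-\pi(x)|\le\eta/\lambda<h^7$.

Therefore $W=W_{y'}$ near every point of the chord with $2\lambda<p<5\lambda$. Points with $p>4\lambda$ lie outside $S$. Hence $g=g_0$ near the whole part of the chord where $p>2\lambda$, and this part is a $g$-geodesic up to parametrization.

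*Step 5: the geodesic inside the lens.* Let $z_1\in S$ be the point of the chord with $p(z_1)=5\lambda/2$. The open set
$$U:=\{z\in\mathbb B:\ 0<p(z)<3\lambda,\ |z-y|<h^4\}$$
contains $z_1$ and meets no other $S_{a'}$. On $U$ we have $|\nabla_gW|_g^2=W^2-q>0$. This holds on $S$ by the definition of $\Omega$, and off $S$ by (2.4).

Thus $\operatorname{arcosh}(W/\sqrt q)$ has a $g$-gradient of unit length on $U$, so its gradient lines are $g$-geodesics. Because $g$ is conformal to $g_0$, these lines are the trajectories of $V$ up to parametrization.

Follow the trajectory of $V$ from $z_1$. Off $S$ we have $V=y-z$, and on $S$ the error is at most $h^{20}$. By (4.3), throughout $U$,
$$\mathrm dp(V)\le-\frac p2,\qquad\langle V,z-y\rangle\le-\frac{|z-y|^2}2.$$
The trajectory also stays in $\{|z|\le t\}$, since $V=y-z$ near the boundary of that ball. It therefore remains in $U$ and enters $\{p<\lambda\}$ in finite time. From there it follows the straight segment to $y$.

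Near $z_1$ we have $V=y'-z$, so the trajectory initially runs along the chord of Step 4. The two curves together form a $g$-geodesic from $x$ to $y$, with initial direction $y'-x$. Uniqueness of geodesics gives property 3. $\square$

The second lemma selects patterns that work against every player. Let $\mathcal N\subset Q$ be a Euclidean $\eta$-net of $Q$ with at most $(3/\eta)^d$ points.

A *box* is a product of $n$ closed intervals with endpoints in $\{0,h,\dots,2^Lh\}$. It is *large* if it contains at least $2^{nL/2}$ points of $\mathcal A$.

A *list* is a sequence of at most $T$ pairs $(x_s,j_s)\in\mathcal N\times\{1,\dots,m\}$. It is *sparse* if, for each $s$, fewer than $m_0$ indices $s'<s$ satisfy $|x_{s'}-x_s|\le h$. We say that $a$ *avoids* the list if
$$\Delta_a(x_s)\ge3h^7\quad\text{and}\quad\ell_a(x_s)\ne j_s\qquad\text{for all }s.$$

**Lemma 4.2.** *There is a family of patterns such that, for every large box $R$ and every sparse list, more than $T$ points of $\mathcal A\cap R$ avoid the list.*

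*Proof.* Draw all shifts and labels independently and uniformly. Fix a large box and a sparse list.

Call $a$ *aligned* if the list contains points $x,x'$ with
$$|x-x'|>h\qquad\text{and}\qquad|\pi_a(x)-\pi_a(x')|\le\sqrt d\,h^5.$$
This condition is deterministic. When it holds,
$$|(x-y_a)\wedge(x'-y_a)|=p_a(x')\,\big|(x-y_a)\wedge(\pi_a(x')-\pi_a(x))\big|\le4\sqrt d\,h^5,$$
so $y_a$ is within distance $4\sqrt d\,h^4\le h^3$ of the line through $x$ and $x'$.

At most two candidates are that close to a given line. To see this, let $b$ be the distance from the line to the origin. Let $u$ be the coordinate along the line of the projection of $y_a$, measured from the point nearest to the origin. Since $|y_a|=t$, we have $|u^2+b^2-t^2|\le3h^3$. Two candidates whose coordinates $u$ have the same sign would thus be at distance at most $\sqrt{6h^3}+2h^3<h$. Counting pairs in the list, at most $T^2$ candidates are aligned.

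Let $a$ be a candidate that is not aligned. Whatever the shift, the points of the list that $\pi_a$ sends to a given cube $k$ are pairwise within distance $h$. By sparsity, their number $N_k$ is at most $m_0\le m/2$. Conditionally on the shift, all label conditions therefore hold with probability at least
$$\prod_k\Big(1-\frac{N_k}m\Big)\ge4^{-T/m}\ge2^{-nL/4},$$
where we used $1-s\ge4^{-s}$ on $[0,1/2]$.

Each coordinate of each $\pi_a(x_s)$ falls within $3h^7$ of the shifted grid with probability $6h^2$. By (4.1), some condition on $\Delta_a$ fails with probability at most $6dTh^2\le1/2$. Hence $a$ avoids the list with probability at least $2^{-nL/4-1}$, independently of the other candidates.

The expected number of points of the box that avoid the list is thus at least
$$(2^{nL/2}-T^2)\,2^{-nL/4-1}\ge2^{nL/4-2}>2T.$$
By Chernoff's bound, this number is at most $T$ with probability at most $\exp(-2^{nL/4-5})$.

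The number of pairs formed by a box and a list is at most
$$(2^L+1)^{2n}\big(1+m(3/\eta)^d\big)^T=\exp\big(O(\kappa d^3L^2)\big).$$
Since $n\ge2$, the union bound is smaller than $1$ when $C$ is large enough. $\square$

*Proof of Theorem 3.1.* Take the patterns of Lemma 4.2 and the associated metric $g$ of Lemma 4.1. Let $M:=(\mathbb B,g)$, $o:=0$ and $B_a:=B(y_a,\rho)$.

*Targets and convex half-spaces.* Since $\operatorname{dist}(o,y_a)\le0.55\,r$, each $B_a$ is a target. By (2.5), (2.1) and (4.1), every $z\in B_a$ satisfies
$$|z-y_a|\le\frac{\sinh(\rho/0.9)}{\sinh(r/2)}\le\min\Big\{\frac{3\rho}r,\ e^{-r/5}\Big\}\le3\eta^2.$$
So $B_a$ and $S_a$ both lie in the closed Euclidean ball $E_a$ of radius $h^4$ around $y_a$. These balls do not meet $Q$, and hence $g=g_0$ on $Q$.

If an affine hyperplane misses all the $E_a$, its chords are $g$-geodesics. By uniqueness, a $g$-geodesic that meets the hyperplane at two points coincides with the chord between them. Both closed sides of such a hyperplane are therefore convex in $M$.

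Write $\bar z$ for the first $n$ coordinates of $z$. It follows that, for every box $R$, the set
$$\mathcal C_R:=\{z\in\mathbb B:\bar z\in R\}$$
is closed and convex in $M$. It contains $B_a$ for every $a\in\mathcal A\cap R$.

*The strategy.* The adversary maintains a box $R$, initially $[0,2^Lh]^n$, and a list, initially empty. For $x\in Q$, let $x^\sharp$ be a nearest point of $\mathcal N$. A query $x$ is answered by the first of the following rules that applies.

**(a)** If $\bar x\notin R$, return a cut containing $\mathcal C_R$, which exists by Lemma 2.1.

**(b)** If $x\notin Q$, return a cut containing all the $B_a$ with at most one exception.

**(c)** If at least $m_0$ entries of the list have their point within distance $h$ of $x^\sharp$, shrink $R$ as follows. Replace a longest side by its first or last quarter, whichever is farther from the corresponding coordinate of $x$. Then answer as in (a).

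**(d)** Otherwise, let $u(z)\in\mathbb R^m$ denote the last $m$ coordinates of a vector $z$, and choose $j$ maximizing $u_j(x)$. Append $(x^\sharp,j)$ to the list. Return the cut defined by
$$\xi:=u_j\quad\text{if }u_j(x)\ge\frac\eta{2m},\qquad\qquad\xi:=-\frac1{\sqrt m}\sum_{i=1}^mu_i\quad\text{otherwise}.$$

*Rule (b) can be carried out.* Put $v:=x/|x|$. Any $y_a$ with $\langle y_a,v\rangle>(1-3h^3)t$ lies within distance $\sqrt{6h^3}$ of $tv$, so there is at most one such candidate. Since $2h^4<h^3t$, we can choose
$$b\in[(1-2h^3)t,\ (1-h^3)t]$$
such that the hyperplane $\{\langle z,v\rangle=b\}$ misses the ball $E_a$ of that candidate. All other balls $E_a$ lie in $\{\langle z,v\rangle<b\}$. The set $\{z\in\mathbb B:\langle z,v\rangle\le b\}$ is thus convex and does not contain $x$, and Lemma 2.1 provides the cut.

*The box stays large.* After at most $nL/4$ uses of rule (c), every side has length at least $2^{L/2}h$. The first $nL/4+1$ uses would therefore all be well defined, and each would produce a side of length at least $4h$.

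After such a use, $\bar x$ is at distance at least $4h$ from the new box. So $x$ is at distance at least $4h$ from every later query that triggers (c). The balls of radius $h$ around the corresponding points $x^\sharp$ are then disjoint, and each accounts for at least $m_0$ entries of the list.

Within $T$ rounds, rule (c) is consequently used at most $T/m_0=nL/4$ times. The final box contains at least $2^{nL}4^{-nL/4}=2^{nL/2}$ candidates.

*A surviving target.* The final list is sparse by construction. By Lemma 4.2, more than $T$ candidates of the final box avoid it. Choose one, say $a$, that was never the exception in rule (b). Then $B_a$ lies in all cuts returned by (a), (b) and (c).

It remains to consider a query $x$ answered by (d), with entry $(x^\sharp,j)$. By (4.2),
$$|\pi_a(x)-\pi_a(x^\sharp)|\le3h^{-6}\eta<h^7.$$
Hence $\Delta_a(x)\ge2h^7$ and $i:=\ell_a(x)=\ell_a(x^\sharp)\ne j$. By Lemma 4.1, $\log_xy_a$ points along $v:=y_{a,i}-x$. In the two cases of rule (d) we have, respectively,
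$$\xi(v)=-u_j(x)\le-\frac\eta{2m},\qquad\qquad\xi(v)=-\frac{\eta-\sum_lu_l(x)}{\sqrt m}\le-\frac\eta{2\sqrt m}.$$
By (2.3), $|v|_g\le2h^{-3}$ and $\xi$ has dual $g$-norm at most $1$. The unit vector $\theta:=v/|v|_g$ therefore satisfies
$$\xi(\theta)\le-\frac{\eta h^3}{4m}\le-\eta h^5.\tag{4.4}$$

We now bound the angle under which $B_a$ is seen from $x$. Let $D:=\operatorname{dist}(x,y_a)$, so that $D\ge0.9\,(r/2-\operatorname{artanh}|x|)$. Convexity of $\operatorname{artanh}$ gives $\operatorname{artanh}|x|\le(1-h^3)r/2$, and we also have $\operatorname{artanh}|x|\le\frac12\ln(2/h^3)$. Thus
$$D\ge0.45\,h^3r\qquad\text{and}\qquad D\ge0.45\,r-\tfrac12\ln(2/h^3).$$
Using $\rho\le r/4$ and (4.1), we obtain
$$\min\Big\{\frac\rho D,\ e^{(\rho-D)/2}\Big\}\le3h^{-3}\min\Big\{\frac\rho r,\ e^{-r/10}\Big\}\le3h^{-3}\eta^2<1.$$
In particular $D>\rho$. By Lemma 2.1 and (2.1), the unit direction $\theta'$ from $x$ to any point of $B_a$ satisfies $|\theta'-\theta|_g\le6h^{-3}\eta^2$. With (4.4), this gives
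$$\xi(\theta')\le-\eta h^5+6h^{-3}\eta^2<0.$$
So $B_a$ lies in this cut as well. The adversary survives $T\ge c\,d^2\Lambda$ rounds. $\square$

### 4.2 Proof of Corollary 3.2

The upper bound is (2.2). For the lower bound, put $s:=\sqrt{2K/3}$ and apply Theorem 3.1 with $\delta=1/2$ and radii $sr\ge2$ and $s\rho$. Then divide all distances by $s$. The curvature now lies in $[-K,-K/3]$, the radii are $r$ and $\rho$, and the cuts are unchanged. $\square$

### 4.3 Proof of Theorem 3.3

All implicit constants in this proof are absolute. Note that $e^r$ and $1/\rho$ are at most $e^\Lambda$.

*Comparison of angles.* Let $\Phi:M\to(\mathbb B,g_0)$ identify normal coordinates at $o$ with normal coordinates at $0$. It maps $B(o,r)$ onto a Euclidean ball centered at $0$. By Rauch's comparison theorem (Cheeger and Ebin, 1975), it changes lengths in $B(o,r)$ by a factor $1+O(\delta r)$. Both balls are convex, so the same holds for distances.

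Let $x,y,y'\in B(o,r)$, with $y$ and $y'$ at distance at least $\rho/2$ from $x$. By triangle comparison, the angle $\angle_x(y,y')$ lies between its comparison angles in curvatures $-1-\delta$ and $-1+\delta$. In curvature $-k^2$, the angle between sides $s_1,s_2$, opposite to a side $s_3$, has cosine
$$\frac{\cosh(ks_1)\cosh(ks_2)-\cosh(ks_3)}{\sinh(ks_1)\sinh(ks_2)}.$$
This function has gradient of size $e^{O(\Lambda)}$ for $k\in[1/2,2]$, $s_1,s_2\in[\rho/4,4r]$ and $s_3\in[0,4r]$. Hence
$$\big|\cos\angle_x(y,y')-\cos\angle_{\Phi(x)}(\Phi(y),\Phi(y'))\big|\le\delta\,e^{O(\Lambda)},\tag{4.5}$$
where the second angle is hyperbolic.

*From a cut to a Euclidean half-space.* Let $H$ be a cut at $x\in B(o,r)$, defined by a form $\xi$ of unit norm, and set
$$G:=\{y\in B(o,r):\ B(y,\rho/2)\subset H\}.$$
Let $y\in G$. Since $x\notin H$, we have $\operatorname{dist}(x,y)>\rho/2$. If $w$ is the orthogonal projection of $\log_xy$ onto $\ker\xi$, then $\exp_xw\notin H$, so $\operatorname{dist}(y,\exp_xw)>\rho/2$. The map $\exp_x$ is $e^{3r}$-Lipschitz on the ball of radius $2r$. The unit direction $\theta(y)$ from $x$ to $y$ therefore satisfies
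$$\xi(\theta(y))\le-\frac{\rho\,e^{-3r}}{4r}.\tag{4.6}$$

Suppose that $\Phi(x)$ belongs to the Euclidean convex hull of $\Phi(G)$. Hyperbolic geodesics are chords, so there are points $y_i\in G$ and convex weights $w_i$ for which the hyperbolic unit directions from $\Phi(x)$ to the $\Phi(y_i)$ have weighted sum zero. Expanding the squared norm and using (4.5), we get
$$\Big|\sum_iw_i\theta(y_i)\Big|^2\le\delta\,e^{O(\Lambda)}.$$
By (4.6), the left-hand side is at least $e^{-O(\Lambda)}$. This is a contradiction if $C''$ is large enough. Thus $\Phi(G)$ lies in a closed Euclidean half-space whose boundary passes through $\Phi(x)$.

*The player.* The player maintains a Euclidean convex body, initially $\Phi(B(o,r))$. In each round, the player queries the preimage of its centroid and intersects the body with the half-space just constructed. By Grünbaum's theorem, a half-space whose boundary passes through the centroid retains at most a fraction $1-1/e$ of the volume.

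Suppose that a target $B(y^*,\rho)$ survives $T$ rounds. Then $B(y^*,\rho/2)\subset G$ in each round, so its image under $\Phi$ lies in the final body. This image has hyperbolic volume at least $\omega_d(\rho/4)^d$. The hyperbolic volume density on $\Phi(B(o,r))$ is at most $e^{(d+1)r}$, and hence
$$(1-1/e)^T\ge e^{-(d+1)r}(\rho/4)^d.$$
This gives $T\le2.2\,\big((d+1)r+d\ln(4/\rho)\big)\le6\,d\Lambda$. $\square$

### 4.4 Proof of Corollary 3.4

In the second regime we have $\Lambda\ge(C_0/2)\ln(d/\delta)$, so Theorem 3.1 and (2.2) give the result. In the first regime, the upper bound is Theorem 3.3.

For the remaining lower bound, take $M=(\mathbb B,g_0)$, with the parameters and targets of Section 4.1 for $\delta=1/2$. The adversary uses rule (a) when $\bar x\notin R$, and shrinks the box as in rule (c) whenever $\bar x\in R$. After $nL/4$ rounds the box is still large, and each of its candidates gives a surviving target. Since $nL/4\asymp d\Lambda$, the proof is complete. $\square$
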